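# The cost of solving one subproblem per iteration in a Barzilai-Borwein type method for composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Barzilai-Borwein (BB) type method of Huang and Liu solves one proximal subproblem per iteration, whereas SpaRSA solves one for every trial point. We ask whether this saves subproblems in total. The answer is given in terms of the lower safeguard $\alpha_{\min}$, which Huang and Liu set to $10^{-30}$. We consider convex problems with a bounded level set, fix sufficiently large bounds on smoothness and conditioning and a sufficiently small relative accuracy, and let $\alpha_{\min}\to0$. With a monotone line search, SpaRSA needs $\Theta(\log(1/\alpha_{\min}))$ subproblems in the worst case. The Huang-Liu method needs $\Theta(1)$ for least squares with an arbitrary convex regularizer, but $\Theta(1/\alpha_{\min})$ for general smooth convex losses, already in $\mathbb R^4$ and under quadratic growth. For least squares, the bound $\Theta(1)$ survives a nonmonotone memory of two and becomes $\Theta(1/\alpha_{\min})$ for every larger memory. Finally, a modification that needs no extra evaluations and leaves all least-squares iterates unchanged reduces the cost of the monotone method to $O(\log\log(1/\alpha_{\min}))$ for general smooth convex losses.

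**Keywords** Barzilai-Borwein method · Safeguard · Nonmonotone line search · Worst-case complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+h(x),\tag{1}$$

where $f,h:\mathbb R^n\to\mathbb R$ are convex and $\nabla f$ is Lipschitz continuous with constant $L$. For a starting point $x^1$, we assume that the level set $\mathcal L=\{x:\phi(x)\le\phi(x^1)\}$ has finite diameter $D$. Let $x^*$ be a minimizer and $\phi^*=\phi(x^*)$. We sometimes use the quadratic growth condition

$$\phi(x)\ge\phi^*+\eta\|x-x^*\|^2\quad\text{for all }x,\qquad\eta>0.\tag{2}$$

The main example is regularized least squares, where $f(x)=\frac12\|Ax-b\|^2$ and $A$ may have a large kernel.

Two methods for (1) combine the BB quotient [1] with the line search of Grippo, Lampariello and Lucidi [6]. After a rejected trial, SpaRSA [16] solves a new proximal subproblem. The method of Huang and Liu [8] keeps the first solution and moves only part of the way towards it. The same two options appear in the spectral projected gradient methods of Birgin, Martínez and Raydan [2]. Huang and Liu single out this difference in their Remark 1, and their experiments, all with least-squares losses, favor their method.

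Existing theory does not decide which option needs fewer subproblems. Hager, Phan and Zhang [7] proved an $O(1/k)$ rate for SpaRSA, and an R-linear rate under (2). Huang and Liu obtained the same rates for their method. Lee and Wright [10] gave explicit bounds for both kinds of monotone search with general metrics. In [7, 8], and for the segment search in [10], the constants deteriorate at least like $1/\alpha_{\min}$, where $\alpha_{\min}$ is the lower safeguard on the quotient. The experiments of [7, 8] use $\alpha_{\min}=10^{-30}$. Adaptive methods [9, 11, 13] need no such safeguard, but they restrict the growth of the stepsize and so alter the BB steps. Without a line search, BB iterations can cycle [3, 5], and their sharp rate on unconstrained quadratics is studied in [17]. We know of no lower bound in terms of $\alpha_{\min}$ for either line search method.

We determine the dependence on $\alpha_{\min}$. Define

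$$\kappa=\max\{1,\ LD^2/(\phi(x^1)-\phi^*)\},$$

so that $\kappa\le\max\{1,4L/\eta\}$ under (2). We count the subproblems solved until some iterate satisfies $\phi(x^k)-\phi^*\le\epsilon(\phi(x^1)-\phi^*)$. Table 1 gives the worst case of this count as $\alpha_{\min}\to0$. The line search parameters, including the memory $M$, are fixed. So are a sufficiently small $\epsilon$ and sufficiently large bounds on $L$ and $\kappa$. The worst case is taken over all dimensions and all convex $h$, and the worst problem may depend on $\alpha_{\min}$.

**Table 1** Worst-case number of subproblems

| Method | Least squares | Smooth convex $f$ |
|---|---|---|
| Huang-Liu, $M=1$ | $\Theta(1)$ | $\Theta(1/\alpha_{\min})$ |
| Huang-Liu, $M=2$ | $\Theta(1)$ | $\Theta(1/\alpha_{\min})$ |
| Huang-Liu, $M\ge3$ | $\Theta(1/\alpha_{\min})$ | $\Theta(1/\alpha_{\min})$ |
| SpaRSA, $M=1$ | $\Theta(\log(1/\alpha_{\min}))$ | $\Theta(\log(1/\alpha_{\min}))$ |
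| Algorithm 2 below, $M=1$ | $\Theta(1)$ | $O(\log\log(1/\alpha_{\min}))$ |

In the monotone case, the single subproblem therefore removes the dependence on the safeguard for least squares, but it is exponentially more expensive in general. The positive result holds because, for least squares, a step that makes little progress reveals enough curvature to correct the next BB quotient.

Section 2 states the algorithms. Section 3 proves the upper bounds, with explicit dependence on the problem constants. Section 4 constructs the problems that give the lower bounds.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and

$$B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

## 2 Algorithm

For $\alpha>0$, let $p_\alpha(x)$ be the solution of the subproblem

$$\min_z\ Q_\alpha(z,x):=f(x)+\langle\nabla f(x),z-x\rangle+\frac\alpha2\|z-x\|^2+h(z).\tag{3}$$

Fix $\rho,\gamma\in(0,1)$ and an integer $M\ge1$. Let $\Phi_k$ be the largest value of $\phi$ at the last $\min\{k,M\}$ iterates, including $x^k$. Thus $M=1$ is the monotone variant, which is labeled $M=0$ in [8]. The acceptance test is

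$$\phi(x^k+\lambda d^k)\le\Phi_k-\frac\gamma2\lambda\alpha_k\|d^k\|^2.\tag{4}$$

With $s^k=x^{k+1}-x^k$, the BB quotient is

$$\alpha_k^+=\frac{\langle s^k,\nabla f(x^{k+1})-\nabla f(x^k)\rangle}{\|s^k\|^2}\in[0,L].$$

Throughout we assume $\alpha_{\min}\le1\le L\le\alpha_{\max}$. The upper safeguard $\alpha_{\max}$ of [8] is then inactive, and we omit it.

> **Algorithm 1** (Huang and Liu [8]). Set $\alpha_1=1$. For $k=1,2,\dots$:
>
> 1. Compute $d^k=p_{\alpha_k}(x^k)-x^k$, and stop if $d^k=0$.
> 2. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ satisfying (4), and set $x^{k+1}=x^k+\lambda_kd^k$.
> 3. Set $\alpha_{k+1}=\max\{\alpha_{\min},\alpha_k^+\}$.

SpaRSA always takes $\lambda_k=1$. As long as (4) fails, it replaces $\alpha_k$ by $\alpha_k/\rho$ and recomputes $d^k$.

Our modification uses the last rejected point.

> **Algorithm 2.** Proceed as in Algorithm 1. If $\lambda_k<1$, put $\hat x=x^k+(\lambda_k/\rho)d^k$ and replace Step 3 by
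> $$\alpha_{k+1}=\max\{\alpha_{\min},\alpha_k^+,\hat\alpha_k\},\qquad\hat\alpha_k=\frac{2B(\hat x,x^k)}{\|\hat x-x^k\|^2}\le L.$$

**Remark 1** The value $f(\hat x)$ is already known from the line search. For quadratic $f$ we have $\hat\alpha_k=\alpha_k^+$, so the two algorithms coincide. Curvature at a rejected point is commonly used within a line search, as in quadratic interpolation and in [4]. Here it is passed to the next subproblem.

**Remark 2** Algorithms 1 and 2 use one gradient and one subproblem per iteration, and $O(1+\log(L/\alpha_{\min}))$ function values. Table 1 does not count function values. For least squares, they require no matrix-vector products beyond $Ad^k$.

## 3 Convergence analysis

If $d^k=0$, then $x^k$ is optimal, so we assume $d^k\ne0$. By (4), the sequence $\{\Phi_k\}$ is nonincreasing. Define

$$r_k=\phi(x^k)-\phi^*,\quad R_k=\Phi_k-\phi^*,\quad D_k=\operatorname{diam}\{x:\phi(x)\le\Phi_k\},\quad\mu_k=\min\{L,R_k/D_k^2\}.$$

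Since $R_k$ and $D_k$ are nonincreasing,

$$\mu_j\ge\frac{R_j}{R_k}\mu_k\quad(j\ge k),\qquad\text{and in particular}\qquad\frac{\mu_k}L\ge\frac{R_k}{\kappa r_1}.\tag{5}$$

Under (2) we also have $\mu_k\ge\min\{L,\eta/4\}$. Finally, put $c_0=\gamma\rho/4$ and

$$\Delta_k=h(x^k)-h(x^k+d^k)-\langle\nabla f(x^k),d^k\rangle,\qquad\Gamma_k=R_k-r_k+\Delta_k.$$

Within a proof, we drop the index $k$ when it is clear.

### 3.1 Global convergence analysis

The estimates of this subsection follow standard arguments [7, 8, 10, 12, 15].

**Lemma 1** *For any $\alpha_k>0$ and $\lambda\in[0,1]$,*

$$\Delta_k\ge\alpha_k\|d^k\|^2,\tag{6}$$

$$\phi(x^k+\lambda d^k)\le\phi(x^k)-\lambda\Delta_k+B(x^k+\lambda d^k,x^k),\tag{7}$$

$$\Gamma_k\ge\tfrac12R_k\min\{1,\mu_k/\alpha_k\}.\tag{8}$$

*Equality holds in (7) when $\lambda=1$.*

*Proof* The optimality condition of (3) is

$$-\nabla f(x)-\alpha d\in\partial h(x+d),\tag{9}$$

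which gives (6). Convexity of $h$ gives (7). For $t\in[0,1]$ and $z=x+t(x^*-x)$, convexity of $f$ and $\phi$ yields

$$\phi(x)-\Delta\le Q_\alpha(x+d,x)\le Q_\alpha(z,x)\le\phi(x)-tr+\tfrac12\alpha t^2D_k^2.$$

Hence $\Gamma\ge tR-\frac12\alpha t^2D_k^2$. Taking $t=\min\{1,\mu/\alpha\}$ proves (8). □

**Lemma 2** *Algorithms 1 and 2, and SpaRSA with $\alpha_k$ denoting the accepted value, satisfy*

$$r_{k+1}\le\Big(1-\frac{c_0}L\min\{\alpha_k,\mu_k\}\Big)R_k.$$

*Proof* We have $B(x+\lambda d,x)\le\frac12L\lambda^2\|d\|^2$. By (6) and (7), the test (4) therefore holds whenever $\lambda\le\min\{1,\alpha/L\}$. In all three methods, it follows that $\lambda_k\ge\rho\alpha_k/L$.

Let $w=R_k-r_{k+1}$ and $\lambda=\lambda_k$. Then (4) gives $\frac12\lambda\|d\|^2\le w/(\gamma\alpha)$, and (7) gives

$$w\ge\lambda\Gamma-\tfrac12L\lambda^2\|d\|^2\ge\lambda\Gamma-\frac{\lambda L}{\gamma\alpha}w.$$

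Thus

$$\Gamma\le w\Big(\frac1\lambda+\frac L{\gamma\alpha}\Big)\le\frac{2L}{\gamma\rho\alpha}w.$$

Combining this with (8) completes the proof. □

**Theorem 1** *For every $M$, Algorithm 1 satisfies*

$$R_{k+M}\le\Big(1-\frac{c_0}L\min\{\alpha_{\min},\mu_k/2\}\Big)R_k.$$

*Proof* We may assume $R_{k+M}>R_k/2$. By (5), $\mu_j\ge\mu_k/2$ for $k\le j<k+M$. Now apply Lemma 2 to each such $j$. □

### 3.2 Rate of convergence

We first consider losses of the following form.

**Assumption A** We have $f(x)=F(Ax)+\langle c,x\rangle$, where $F$ is convex with a $1$-Lipschitz gradient and $\|A\|^2\le L$. Moreover, for some $m\in(0,1]$,

$$\langle\nabla F(u)-\nabla F(u'),u-u'\rangle\ge m\|u-u'\|^2\quad\text{for all }u,u'\in A\mathcal L.$$

Least squares satisfies Assumption A with $m=1$. After scaling, logistic regression satisfies it with some $m>0$. No condition is placed on the rank of $A$.

The next lemma is the key to the positive results. Its proof moves the direction $d^k$ to a point deep inside the level set.

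**Lemma 3** *Let Assumption A hold and let $M$ be arbitrary. If $\alpha_k\le\mu_k$ and $\alpha_{k+1}<m\mu_k/36$ in Algorithm 1, then $r_{k+1}\le\frac34R_k$.*

*Proof* Suppose first that $\|Ad\|^2\ge R/9$. Put

$$t=\frac{\sqrt R}{6\|Ad\|}\le\frac12,\qquad y_0=\frac{x+x^*}2,\qquad y=y_0+td.$$

Since $-\nabla f(x^*)\in\partial h(x^*)$ and $F$ is convex with a $1$-Lipschitz gradient, every $z$ satisfies

$$\|\nabla F(Az)-\nabla F(Ax^*)\|^2\le2B(z,x^*)\le2(\phi(z)-\phi^*).$$

Taking $z=x$ and $z=y_0$ gives $\|\nabla F(Ay_0)-\nabla F(Ax)\|\le\frac52\sqrt R$.

Now $y=\frac12x^*+(\frac12-t)x+t(x+d)$ is a convex combination. Using convexity of $h$, and the descent lemma for $F$ at $Ay_0$, we obtain

$$\phi(y)-\phi^*\le\frac R2-t\Delta+\frac52t\sqrt R\,\|Ad\|+\frac{t^2}2\|Ad\|^2\le\Big(\frac12+\frac5{12}+\frac1{72}\Big)R<R.$$

Both $y$ and $y_0$ lie in $\{\phi\le\Phi_k\}$, so $t\|d\|\le D_k$. Consequently

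$$\alpha_{k+1}\ge m\frac{\|Ad\|^2}{\|d\|^2}\ge\frac{m\mu}{36},$$

contrary to the hypothesis.

Hence $\|Ad\|^2<R/9$. By (8), $\Gamma\ge R/2$, so $B(x+d,x)\le R/18\le\Gamma/9$. It follows that $\Phi_k-\phi(x+d)\ge\frac89\Gamma$. By (6) the unit step is accepted, and $r_{k+1}\le R-\frac49R$. □

**Theorem 2** *Let Assumption A hold and let $M=1$. Then Algorithm 1 satisfies*

$$r_{k+2}\le\Big(1-\frac{c_0m\mu_k}{36L}\Big)r_k.\tag{10}$$

*In particular, regardless of the value of $\alpha_{\min}$,*

$$r_k\le\frac{288\max\{LD^2,r_1\}}{\gamma\rho m\,k}.$$

*If (2) also holds, then $r_{k+2}\le\big(1-\frac{\gamma\rho m}{144}\min\{1,\frac\eta{4L}\}\big)r_k$.*

*Proof* If $\alpha_k>\mu_k$, then (10) follows from Lemma 2. It also holds if $r_{k+1}\le\frac34r_k$. In the remaining case, Lemma 3 gives $\alpha_{k+1}\ge m\mu_k/36$, and (5) gives $\mu_{k+1}\ge\frac34\mu_k$. Lemma 2 at iteration $k+1$ then proves (10).

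Put $E=\kappa r_1=\max\{LD^2,r_1\}$ and $c_1=\gamma\rho m/144$. By (5) and (10), $1/r_{k+2}\ge1/r_k+c_1/E$. Since $1/r_2\ge1/r_1\ge c_1/E$, we get $1/r_k\ge c_1k/(2E)$. The last assertion follows from $\mu_k\ge\min\{L,\eta/4\}$. □

When $M=2$, the objective may alternate between peaks and troughs. For least squares, the troughs must then deepen geometrically until the peaks come down.

**Theorem 3** *Let $f(x)=\frac12\|Ax-b\|^2$ and $M=2$. Put*

$$\vartheta=\frac{c_0\mu_k}{144L},\qquad\nu=4+2\lceil\log_{4/3}(1/\vartheta)\rceil.$$

*Then Algorithm 1 satisfies $R_{k+\nu}\le(1-\vartheta)R_k$.*

*Proof* Suppose not. Write $R=R_k$ and $\beta=\mu_k/144$. By (5), $\mu_j\ge72\beta$ for $k\le j\le k+\nu$. Call an index $i\in[k+1,k+\nu]$ *high* if $r_i>(1-\vartheta)R$. Of any two consecutive indices in this range, at least one is high.

Let $i$ be high. Lemma 2 gives $\alpha_{i-1}<\beta$, and Lemma 3 then gives $\alpha_i\ge2\beta$. A second use of Lemma 2 yields

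$$r_{i+1}\le(1-2\vartheta)R.\tag{11}$$

The high indices are therefore $i_0,i_0+2,\dots$, with $i_0\le k+2$.

Let $i$ and $i+2$ be high, and write $s=s^{i-1}$, $d=d^i$, $\alpha=\alpha_i$. Since $\alpha>\alpha_{i-1}\ge\alpha_{\min}$, we have $\|As\|^2=\alpha\|s\|^2$. Since $\alpha_{i+1}<\beta$, we have $\|Ad\|^2\le\frac\alpha2\|d\|^2$. By (6) and (7), the unit step is accepted at iteration $i$. Now (9) gives

$$h(x^{i-1})\ge h(x^{i+1})+\langle\nabla f(x^i)+\alpha d,\ s+d\rangle.$$

Expanding $f$ about $x^i$, we obtain

$$\begin{aligned}r_{i-1}-r_{i+1}&\ge\tfrac12\|As\|^2-\tfrac12\|Ad\|^2+\alpha\langle d,s+d\rangle\\&\ge\alpha\big(\tfrac12\|s\|^2+\langle d,s\rangle+\tfrac34\|d\|^2\big)\ \ge\ \tfrac16\alpha\|s\|^2.\end{aligned}$$

On the other hand, (7) gives $r_i-r_{i-1}\le\frac12\|As\|^2=\frac12\alpha\|s\|^2$. Hence

$$r_{i-1}-r_{i+1}\ge\tfrac13(r_i-r_{i-1}).$$

Put $e_i=(1-\vartheta)R-r_{i-1}$. Because $i$ is high, the last inequality implies $e_{i+2}\ge\frac43e_i$. By (11), $e_{i_0+2}\ge\vartheta R$. The choice of $\nu$ now gives $e_i\ge R$ for some $i\le k+\nu$, which is impossible. □

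We return to a general convex $f$.

**Lemma 4** *Let $M=1$. In any of the three methods, if $\lambda_k=1$, $\alpha_k\le\mu_k$ and $r_{k+1}>\frac34r_k$, then $\alpha_k^+\ge\mu_k/4$.*

*Proof* By Lemma 1,

$$B(x^{k+1},x^k)=\Delta_k-(r_k-r_{k+1})\ge r_k/4.$$

The numerator of $\alpha_k^+$ is at least $B(x^{k+1},x^k)$, and its denominator is at most $D_k^2$. □

**Theorem 4** *Let $M=1$.*

(i) *SpaRSA solves at most $2+\log_{1/\rho}(L/\alpha_{\min})$ subproblems per iteration, and*

$$r_{k+2}\le\Big(1-\frac{c_0\mu_k}{4L}\Big)r_k.$$

(ii) *With $\nu=\lceil\log_2\log_2(2L/\alpha_{\min})\rceil$, Algorithm 2 satisfies*

$$r_{k+\nu+1}\le\Big(1-\frac{c_0\rho^2\mu_k}{64L}\Big)r_k.$$

*Proof* (i) Every trial with $\alpha\ge L$ is accepted, which gives the count. The contraction is proved as (10) was, with Lemma 4 in place of Lemma 3.

(ii) We may assume $r_{k+\nu+1}>\frac34r_k$. For $k\le j\le k+\nu$, we then have $r_{j+1}>\frac34r_j$ and $\mu_j\ge\mu_k/2$. Put $\beta=\rho^2\mu_k/32$. We claim that

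$$\alpha_j<\beta\quad\Longrightarrow\quad\alpha_{j+1}\ge\sqrt{\alpha_j\beta}.\tag{12}$$

If $\lambda_j=1$, this follows from Lemma 4. Otherwise $\lambda'=\lambda_j/\rho$ violates (4), so (6) and (7) give $2B(\hat x,x^j)>\lambda'\Delta_j$. We also have $\|s^j\|\le D_j$, $\|d^j\|\le\sqrt{\Delta_j/\alpha_j}$ and $\Delta_j\ge r_j/2$. Therefore

$$\hat\alpha_j>\frac{\rho\Delta_j}{\|s^j\|\,\|d^j\|}\ge\frac{\rho\sqrt{\alpha_j\Delta_j}}{D_j}\ge\rho\sqrt{\alpha_j\mu_j/2}\ge\sqrt{\alpha_j\beta},$$

which proves (12).

If $\alpha_j<\beta$ for all $k\le j<k+\nu$, then (12) gives

$$\alpha_{k+\nu}\ge\beta(\alpha_{\min}/L)^{2^{-\nu}}\ge\beta/2.$$

So in every case some $j\in[k,k+\nu]$ has $\alpha_j\ge\beta/2$. Apply Lemma 2 at that iteration. □

As long as $R_k>\epsilon r_1$, inequality (5) gives $\mu_k/L\ge\epsilon/\kappa$. Theorems 1–4 and Remark 1 therefore imply all the upper bounds in Table 1.

## 4 Worst-case examples

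All constants in this section are independent of $\alpha_{\min}$.

### 4.1 SpaRSA on least squares

Take $f(u,v)=u^2$, $h(u,v)=v^2/20$ and $x^1=(u_1,1)$, where $u_1=\sqrt{\alpha_{\min}}/32$. The first trial point is $x^2=(-u_1,10/11)$. It is accepted, because the decrease $21/2420$ exceeds $\frac12(4u_1^2+1/121)$. Moreover, $r_2>r_1/2$ and $\alpha_1^+\le968u_1^2\le\alpha_{\min}$.

The second iteration thus starts from $\alpha_{\min}$. Every trial with $\alpha\le u_1$ has first coordinate $2u_1/\alpha-u_1>1$ and is rejected. Hence SpaRSA solves at least $\log_{1/\rho}\big(1/(32\sqrt{\alpha_{\min}})\big)$ subproblems before it halves the error.

### 4.2 The monotone method on smooth convex problems

**Theorem 5** *Let $M=1$. There are positive constants $L,\eta,c$, depending only on $\rho$, with the following property. For every sufficiently small $\alpha_{\min}$, there is a problem (1) in $\mathbb R^4$ satisfying (2), with $h$ separable and piecewise linear, on which Algorithm 1 has $r_k>r_1/2$ for all $k\le c/\alpha_{\min}$.*

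In the construction, a coordinate $v$ carries almost all of the error and decreases by the factor $1-\lambda_k$ at each step. The other three coordinates zigzag in a thin convex set whose boundary forces $\lambda_k$ to be small. A slight curvature in $v$ sets the BB quotients to the values we need.

*Proof* Let $P\ge30/(1-\rho)$ be an integer power of $1/\rho$. Let $\delta$ be the integer power of $\rho$ with $\rho^4\delta^4<3P\alpha_{\min}\le\delta^4$. The symbol $o(1)$ refers to $\delta\to0$ with $P$ fixed. Write $x=(a,b,z,v)$, and set

$$w=2a-b,\qquad\zeta=z+\delta(a+b),\qquad W=P^2\delta^2,\qquad T=\lfloor1/(2W)\rfloor.$$

*Step 1: the sequence.* After an initial step there are $T$ rounds, with signs $\sigma=1,-1,1,\dots$. Each round consists of

- one *opening* step with $\lambda_k=P\delta^2$,
- $T$ *short* steps with $\lambda_k=P^2\delta^4$,
- one *long* step with $\lambda_k=\delta^2$.

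These step lengths are powers of $\rho$. Put

$$S=TP^2\delta^4+\delta^2,\qquad a_0=\frac{PS}{2\delta^2},\qquad z_0=\frac{S+P\delta^2}{2\delta}.$$

Then $S\le\frac32\delta^2$, $a_0=\frac34P+o(1)$ and $z_0=(\frac P2+\frac34+o(1))\delta$. Start from

$$x^2=(a_0,2a_0,z_0,20P),\qquad x^1=x^2+(\delta^2,\delta^2,\delta,2),$$

with $\alpha_1=\lambda_1=1$, $d^1=x^2-x^1$ and $\alpha_2=\delta^2/P$.

For $k\ge2$, let $x^{k+1}=x^k+\lambda_kd^k$, where always $d_z=-\sigma/\delta-z$ and $d_v=-v$. In an opening step, take $d_a=d_b=-\sigma\delta^2/\alpha_k$. In a short or long step, take

$$d_a=-\frac{\sigma P}{\delta^2}-a,\qquad d_b=2d_a-\frac{w'-w}{\lambda_k},\qquad\alpha_k=\frac{\delta^2}{|d_b|}.$$

Here $w'$ is the new value of $w$. In a short step it is an endpoint of $[-W,W]$ farthest from $w$, and in a long step it is $0$. After a long step, define

$$\alpha_{k+1}=2\delta|\zeta(s^k)|/\|s^k\|^2.$$

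*Step 2: bounds.* We show by induction that every iterate lies in the convex set

$$C=\big\{|a|\le\tfrac34P+1,\ \ |w|\le W,\ \ |z|\le(\tfrac P2+2)\delta,\ \ |a|+|b|+|z|\le v\le21P\big\},$$

and that $\delta^2/P\le\alpha_k\le2\delta^2/P$ in every opening step. Both claims hold at the start.

The step lengths of all the rounds sum to $T(S+P\delta^2)\le1/P$. Thus $v\ge20P-20\ge19P$ throughout.

Each round begins with $w=0$. Its opening step changes $a$ and $w$ by at most $P\delta^2\cdot P=W$. Hence $|w|\le W$ throughout.

Consider only the increments $-\sigma\lambda_kP/\delta^2$ of $a$ in the short and long steps. In each round they take $\sigma a$ from $a_0$ to $P/4+o(1)$, and then to $-a_0$. All other increments of $a$, over all rounds, have total size at most $TW+TSP\le\frac12+\frac3{4P}$.

Likewise, the increments $-\sigma\lambda_k/\delta$ take $\sigma z$ from $z_0$ to $-z_0$ in each round. The other increments of $z$ have total size at most $(\frac12+\frac2P)\delta$. This proves membership in $C$. It also shows that

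$$\sigma a\ge P/4-1\ \text{ before every step},\qquad\sigma a\le P/4+1\ \text{ before a long step}.\tag{13}$$

In a long step, $s^k=-\sigma(P,2P,0,0)+o(1)$ and $\zeta(s^k)=-\sigma(3P+1+o(1))\delta$. Hence

$$\alpha_{k+1}=\Big(\frac{6P+2}{5P^2}+o(1)\Big)\delta^2\in\Big[\frac{\delta^2}P,\frac{2\delta^2}P\Big],$$

which closes the induction.

We record two consequences. Since $a+b=3a-w$, (13) gives

$$\sigma\zeta\ge(P/4-5-o(1))\delta>\delta\quad\text{before every step}.\tag{14}$$

After a long step, the same bound holds with $-\sigma$ in place of $\sigma$. It also holds at $x^1$ with $\sigma=1$. Next, in short and long steps we have $\delta^2|w'-w|/\lambda_k\le2$, and so

$$-\sigma\delta^2d_a=P+o(1),\qquad\tfrac32P\le-\sigma\delta^2d_b\le\tfrac52P,\qquad\alpha_{\min}\le\alpha_k\le\delta^4/P.\tag{15}$$

*Step 3: the problem.* Let $v_k$ be the last coordinate of $x^k$. Put $c_k=0$ if step $k$ is long, and otherwise put

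$$c_k=\alpha_{k+1}\|d^k\|^2/(d^k_v)^2.$$

Then $c_1=o(1)$. For $k\ge2$, (15) gives $\|d^k\|^2\le8P^2/\delta^4$ and $c_k\le8P/(19P)^2\le1/(45P)$.

Let $\psi\in C^1(\mathbb R)$ satisfy $\psi(0)=0$ and $\psi'(v_1)=2$, with $\psi''=c_k$ on $(v_{k+1},v_k)$ and $\psi''=0$ elsewhere. These intervals have total length at most $22$, so $\frac32\le\psi'\le2$.

Let $H(t)=t^2/2$ for $|t|\le\delta$, and $H(t)=\delta|t|-\delta^2/2$ otherwise. With $\omega=800P/(1-\rho)^2$, define

$$f(x)=H(\zeta)+\psi(v)+\frac\omega2\operatorname{dist}(x,C)^2,$$

$$h(x)=3\big[(|a|-P/\delta^2)_++(|z|-1/\delta)_++(-v)_+\big].$$

Both functions are convex, and $L=\omega+3$ is a Lipschitz constant of $\nabla f$. Also $\phi(0)=0$ and $\phi(x)\ge|v|+\frac\omega2\operatorname{dist}(x,C)^2$.

To verify (2), let $y$ be the projection of $x$ onto $C$, and put $t=\|x-y\|$. Then $\|y\|\le2y_v$. If $t\ge y_v/2$, we have $\|x\|\le5t$. Otherwise $v\ge y_v/2$, and $\|x\|^2\le\frac{25}4y_v^2\le263Pv$. Thus (2) holds with $x^*=0$ and $\eta=1/(300P)$.

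*Step 4: quotients and directions.* By (14),

$$\nabla f(x^k)=(\sigma\delta^2,\ \sigma\delta^2,\ \sigma\delta,\ \psi'(v_k)).$$

If step $k$ is not long, only the last component changes, and $\alpha_k^+=c_k(d_v^k)^2/\|d^k\|^2=\alpha_{k+1}$. If step $k$ is long, only $\sigma$ changes, and again $\alpha_k^+=\alpha_{k+1}$.

The iterates lie in the box $\{h=0\}$, and all components of $\nabla f(x^k)$ have magnitude below $3$. Hence $p_{\alpha_k}(x^k)$ is the projection of $x^k-\nabla f(x^k)/\alpha_k$ onto this box. For $k=1$, the projection is $x^2$. For $k\ge2$, we have $\alpha_k\le2\delta^2/P$, so $z$ is clipped to $-\sigma/\delta$ and $v$ is clipped to $0$. The coordinate $a$ is not clipped in an opening step. In the other steps it is clipped to $-\sigma P/\delta^2$, since $\delta^2/\alpha_k=|d_b|>|d_a|$. The directions are therefore those of Step 1, and $h$ vanishes at every trial point.

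*Step 5: the line search.* The initial step decreases $\phi$ by at least $2\delta^4+\delta^2+3\ge\frac12\|d^1\|^2$, so it is accepted.

For $k\ge2$, (15) gives $\delta|\zeta(d^k)|\le4P$, and hence $\Delta_k\le44P$. Since $x^k,x^{k+1}\in C$,

$$\phi(x^{k+1})-\phi(x^k)\le\lambda_k\big(4P-\tfrac32\cdot19P\big)\le-\tfrac12\lambda_k\Delta_k.$$

By (6), $\lambda_k$ satisfies (4).

Now let $\lambda_k/\rho\le\lambda\le1$. By (13) and the choice of $P$, the point $x^k+\lambda d^k$ violates one of the constraints of $C$:

- in an opening step, $|z|$ exceeds its bound by at least $\lambda/\delta-(P+4)\delta\ge(1-\rho)\lambda/(2\delta)$;
- in a short step, $|w|$ exceeds $W$ by at least $(\lambda/\lambda_k-1)W\ge(1-\rho)\lambda/\delta^2$;
- in a long step, $|a|$ exceeds its bound by at least $\lambda P/\delta^2-(P+2)\ge(1-\rho)\lambda P/(2\delta^2)$.

In each case,

$$\operatorname{dist}(x^k+\lambda d^k,C)\ge\frac{(1-\rho)\lambda}{3\sqrt{\lambda_k}}\ge\frac{(1-\rho)\sqrt\lambda}3.$$

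Convexity of $H(\zeta)+\psi(v)$ now gives

$$\phi(x^k+\lambda d^k)-\phi(x^k)\ge-44P\lambda+\frac{\omega(1-\rho)^2}{18}\lambda>0.$$

Every larger trial step is thus rejected, and Algorithm 1 generates the sequence of Step 1.

Along this sequence $r_k\ge\frac32\cdot19P$, whereas $r_1\le41P$. The sequence has more than $T^2\ge\rho^4/(15P^5\alpha_{\min})$ steps. □

**Remark 3** Replace $h$ by the indicator function of the box. The same proof then applies to the monotone spectral projected gradient method that backtracks by the factor $\rho$ along the feasible direction, with any Armijo constant up to $1/2$.

### 4.3 The nonmonotone method

**Theorem 6** *For every sufficiently small $\alpha_{\min}$, there are problems on which Algorithm 1 and SpaRSA generate the same iterates, with the following properties.*

(i) *For $M\ge3$, there is a least-squares problem in $\mathbb R^4$, with $L\le2$ and satisfying (2), such that*

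$$r_{k+3}=(1-2\alpha_{\min})r_k\quad\text{for all }k,\qquad\min\{r_2,r_3\}\ge c\,r_1.$$

*The positive constants $\eta$ and $c$ depend only on $\gamma$.*

(ii) *For $M\ge2$, there is a problem (1) in $\mathbb R^3$, with $L\le64$ and $\kappa\le1/c$, such that $r_k\ge c\,r_1$ for all $k\le c/\alpha_{\min}$. Here $c>0$ is an absolute constant.*

*Proof* In both cases we prescribe a slowly shrinking cycle. We then define $h$ as a supremum of affine functions with the required slopes, a classical device [14].

Let $f_0$ be convex and positively homogeneous of degree two, with a $1$-Lipschitz gradient. Assume that $f_0$ is invariant under an orthogonal map $U$ with $U^2=I$. Take points $x^1,\dots,x^\ell$ with $\nabla f_0(x^{\ell-1})=\nabla f_0(x^\ell)$, and extend them to all integer indices by

$$x^{k+\ell}=qUx^k,\qquad q=\sqrt{1-2\alpha_{\min}}.$$

Let $\theta_k$ be the BB quotient of $f_0$ between $x^{k-1}$ and $x^k$. This sequence has period $\ell$. It vanishes when $\ell$ divides $k$, and for such $k$ we reset $\theta_k=\theta_1\alpha_{\min}$. In our examples the other quotients stay away from zero. Put

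$$\xi^{k+1}=-\nabla f_0(x^k)-\theta_k(x^{k+1}-x^k),\qquad n_i=\langle\xi^i,x^i\rangle.$$

Then $\xi^{k+\ell}=qU\xi^k$, and all these quantities depend continuously on $\alpha_{\min}\ge0$.

Suppose that $h_0$ is convex and $\xi^k\in\partial h_0(x^k)$, and take $(f,h)=(f_0,h_0)/\theta_1$. By (9), both methods generate the points $x^k$, with $\alpha_k=\theta_k/\theta_1$, as long as the unit steps satisfy (4). The step from $x^{\ell-1}$ to $x^\ell$ and its repetitions always do so, by (6) and (7), because $B=0$ there.

Given $n_i>0$, an interval $J$ and constants $e_i$, we take

$$h_0(x)=\sup\big\{t\langle V\xi^i,x\rangle-\tfrac12t^2n_i+e_i:\ t\in J,\ V\in\{I,U\},\ 1\le i\le\ell\big\}.$$

Consider a point $t'Vx^i$ with $t'\in J$. The best term belonging to the pair $(V,i)$ has $t=t'$. Its value is $\frac12t'^2n_i+e_i$, and its slope is $t'V\xi^i$, which is the required subgradient. It therefore suffices to check that no other pair gives a larger value at that point.

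*Part (i).* Let $\ell=3$, $f_0(x)=\frac12(x_1^2+x_2^2)$ and $Ux=(x_2,x_1,-x_3,-x_4)$. For a large number $\Lambda$, take

$$x^1=(\Lambda,0,4,9),\qquad x^2=\big(\tfrac{22}\Lambda,-\tfrac{22}\Lambda,2,3\big),\qquad x^3=\big(\tfrac{22}\Lambda,-\tfrac{22}\Lambda,1,1\big).$$

Choose $J=[0,\infty)$ and $e_i=0$. The pair $(V,j)$ then contributes $\langle V\xi^j,x\rangle_+^2/(2n_j)$, so we need $\langle\xi^j,Vx^i\rangle\le\sqrt{n_in_j}$.

First let $\alpha_{\min}=0$. As $\Lambda\to\infty$, we have $\theta_1,\theta_2\to1$ and $\Lambda^2(1-\theta_1)\to125$. Also

$$\xi^1=\big(\tfrac{22}\Lambda,-\tfrac{22}\Lambda,0,0\big),\qquad\xi^3=\big(-\tfrac{22}\Lambda,\tfrac{22}\Lambda,\theta_2,2\theta_2\big),$$

$$\xi^2=\big(-(1-\theta_1)\Lambda-\tfrac{22\theta_1}\Lambda,\ \tfrac{22\theta_1}\Lambda,\ 2\theta_1,\ 6\theta_1\big).$$

The inner products converge to the following values.

| | $x^1$ | $x^2$ | $x^3$ | $Ux^1$ | $Ux^2$ | $Ux^3$ |
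|---|---|---|---|---|---|---|
| $\xi^1$ | 22 | 0 | 0 | −22 | 0 | 0 |
| $\xi^2$ | −85 | 22 | 8 | −40 | −22 | −8 |
| $\xi^3$ | 0 | 8 | 3 | 0 | −8 | −3 |

Since $8<\sqrt{22\cdot3}$, the required inequalities are strict, apart from the identities $\langle\xi^i,x^i\rangle=n_i$. Fix $\Lambda$ so large that they remain strict and that

$$\theta_1>\tfrac12,\qquad(2-\gamma)\theta_1>\theta_2,\qquad\|x^4-x^3\|^2<2\Lambda^2.$$

All these inequalities persist for small $\alpha_{\min}>0$.

The function $\phi_0=f_0+h_0$ is $U$-invariant and homogeneous of degree two, so it suffices to check (4) in the first cycle. The first step decreases $\phi_0$ by at least $(\theta_1-\theta_2/2)\|d^1\|^2$ and is accepted. The second step has $B=0$. In the third step, the reference value includes $\phi(x^1)$ because $M\ge3$, and

$$\phi_0(x^1)-\phi_0(x^4)=2\alpha_{\min}\phi_0(x^1)\ge\alpha_{\min}\Lambda^2\ge\tfrac12\theta_1\alpha_{\min}\|d^3\|^2.$$

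So this step is accepted as well.

It remains to verify (2). Let $\alpha_{\min}=0$ and $\phi_0(x)=0$. Then $x_1=x_2=0$, and the terms of $h_0$ force $2x_3+6x_4=x_3+2x_4=0$. Hence $x=0$. By homogeneity, continuity and compactness of the unit sphere, (2) holds with $x^*=0$ and a single $\eta$ for all small $\alpha_{\min}$. The assertions about $r_k$ follow from (2) and homogeneity.

*Part (ii).* Let $\ell=2$, $f_0(x)=\frac12\big((x_1)_+^2+(x_2)_+^2\big)$ and $Ux=(x_2,x_1,-x_3)$. Take

$$x^1=(1,-18,20),\qquad x^2=(1,0,10).$$

At $\alpha_{\min}=0$, we have $\theta_1=\theta:=10/631$ and

$$\xi^1=(0,-1,0),\qquad\xi^2=(-1,-18\theta,10\theta),\qquad n_1=18,\qquad n_2=100\theta-1>0.$$

Choose $e_1=7$ and $e_2=-(100\theta-1)/2$. The terms of $h_0$ with $t=1$ and $V=I$ then take the following values.

| | $x^1$ | $x^2$ | $Ux^1$ | $Ux^2$ |
|---|---|---|---|---|
| $i=1$ | 16 | −2 | −3 | −3 |
| $i=2$ | $424\theta$ | 0 | $19-318\theta$ | $1-218\theta$ |

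We have $424\theta<16$, $19-318\theta<16$ and $1-218\theta<0$. Thus each of the four points has its own pair as the strict maximizer. By continuity, this remains true at the points $tVx^i$ with $t\in J=[t_0,1]$, for a fixed $t_0<1$ close to $1$ and all small $\alpha_{\min}$.

At the origin, the two terms in the table equal $-2$ and $-n_2$. On the cycle, $\phi_0=f_0+h_0$ is close to $16.5$ or to $0.5$. We may therefore also require that $\phi_0(0)<0$ and $\phi_0(tVx^i)\ge\frac14$ for $t\in J$.

The step from $tVx^2$ ends below the preceding value $\phi_0(tVx^1)$ by

$$t^2\alpha_{\min}(1+n_1)=(19+o(1))t^2\alpha_{\min},$$

where $o(1)$ refers to $\alpha_{\min}\to0$. Since $M\ge2$, the test (4) requires a margin of only

$$\tfrac\gamma2t^2\alpha_{\min}\theta_1\|x^3-x^2\|^2=(10\gamma+o(1))t^2\alpha_{\min}.$$

Hence the methods follow the sequence as long as the scale factor $q^j$ is at least $t_0$. This lasts at least $c/\alpha_{\min}$ iterations, during which $r_k\ge1/(4\theta_1)$.

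Finally, add to $h_0$ the squared distance to the ball $\{\|x\|\le30\}$. This changes nothing near the iterates or the origin, and it bounds $D$ and $r_1$ uniformly in $\alpha_{\min}$. □

Section 4.1 and Theorems 5 and 6 give all the lower bounds in Table 1. Theorem 6(i) also shows that, for $M\ge3$, the R-linear factors in [7, Theorem 4.1] and [8, Theorem 3] cannot be better than $1-O(\alpha_{\min})$, even for least squares.

## 5 Conclusion

For convex problems, we have determined how the number of subproblems in the Huang-Liu method depends on the safeguard, for every fixed memory. On regularized least squares the safeguard is irrelevant exactly when the memory is at most two. For general smooth convex losses, the factor $1/\alpha_{\min}$ is real for every memory, whereas monotone SpaRSA pays only a logarithm. Reusing the last rejected point brings the monotone method down to a double logarithm. It does not help in the examples of Theorem 6, where no point is rejected.

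The regularizers in Theorems 5 and 6 were built for the purpose. The exact dependence on $\alpha_{\min}$ for the $\ell_1$ norm, outside the cases covered by Theorems 2 and 3, remains open. We also do not know whether the double logarithm in Theorem 4 is attained.
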